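# RAQL: Matching the Best Robust Aggregation in a Dictionary in Polynomial Time under Bounded Concentration or Tropical Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to obtain the guarantee of robust state aggregation when the aggregation is unknown. The learner observes only trajectories and has a dictionary of $N$ candidate aggregate states or, more generally, max-plus features. With high probability, our algorithm matches the robust return of the best $k$ features up to any $\kappa>0$. Its running time is polynomial in $N$ and $k$, whereas trying all choices costs $N^k$. Its number of episodes is polynomial in $k$, $\log N$, the horizon, $1/\kappa$, and one further parameter, for which a bound must be known. This parameter is at most the concentration coefficient of the MDP times the number of actions, and at most a tropical rank of the dictionary. The performance loss is at most $2\epsilon/(1-\gamma)+\kappa$, where $\epsilon$ is the error of the best $k$-feature approximation of the optimal action-value function alone. Applications include decision-tree value functions under bounded concentration, and monotone value functions under arbitrary dynamics.

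## 1 Introduction

State *aggregation* makes a large Markov decision process (MDP) manageable by giving one value to a whole group of states. Suppose that the groups approximate the optimal value function with error $\epsilon$. Approximate value iteration with fixed weights can then lose on the order of $\epsilon/(1-\gamma)^2$ in return (Van Roy, 2006). The RAAM method of Petrik and Subramanian (2014) evaluates each group by its worst member, and reduces the loss against the best aggregated policy to

$$2\epsilon/(1-\gamma), \tag{1.1}$$

where $\epsilon$ now refers to the value function of that policy. No other value function needs to be representable.

This result assumes that a good aggregation is given and that the expected Bellman update is available at every state. Petrik and Subramanian leave both the adaptive choice of the aggregation and the finite-sample analysis for future work. The two questions pull in opposite directions. Suppose that a good aggregation consists of $k$ sets from a list of $N$ candidates. Giving each candidate its own parameter leads to sample bounds polynomial in $N$. Searching over all choices of $k$ candidates takes time $N^k$. Moreover, the data for the search must come from exploration, which normally relies on a known aggregation.

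In this paper, we show that both costs can be avoided, using an algorithm we call RAQL (reweighted aggregation Q-learning). Informally, it uses a weighted *quantile* of all the candidates as its value function. The quantile can be learned quickly but may fail to be optimistic. When it fails, the data identify a set of candidates that has small weight and contains a useful one. Doubling these weights $O(k\log N)$ times is enough.

Our main result, stated in Section 4, is that with high probability the computed policy $\hat\pi$ satisfies

$$\rho(\hat\pi)\;\ge\;\rho_k^- -\kappa\;\ge\;\rho(\pi)-\frac{2\,\epsilon_k(\pi)}{1-\gamma}-\kappa\qquad\text{for every stationary policy }\pi. \tag{1.2}$$

Here $\rho$ is the return, $\rho_k^-$ is the best robust return of any $k$ features, and $\epsilon_k(\pi)$ is the best $k$-feature approximation error for $\pi$. The number of episodes is polynomial in $k$, $\log N$, $1/(1-\gamma)$, $1/\kappa$, and a known bound $D$ on a quantity we call the *exposure number*. The running time has an additional factor that is nearly quadratic in $N$.

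The exposure number is small in two separate situations:

- The MDP has a small concentration coefficient and few actions. The dictionary may then be arbitrary.
- The dictionary has small tropical rank. The dynamics may then be arbitrary.

Some such condition is necessary. RAQL does not need Bellman completeness, exploratory data, resets to visited states, or an optimization oracle.

Section 5 gives three applications. Under bounded concentration, value functions given by decision trees of logarithmic depth are learned from polynomially many episodes in quasi-polynomial time. The closest earlier result requires the tree to determine the *transitions* (Golowich *et al.*, 2024). Under the same condition, any finite class of value functions is learned online with the loss factor in (1.1). Finally, monotone value functions on exponentially large ordered domains are learned in polynomial time with no condition on the dynamics.

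## 2 Preliminaries

This section defines the learning model, the robust return, and the exposure number.

An MDP has a finite but arbitrarily large state set $\mathcal S$, a set $\mathcal A$ of $A$ actions, transition probabilities $P$, an initial distribution $\alpha$, and a discount factor $\gamma<1$. Rewards lie in $[0,1]$ and have mean $r$. We write $H=1/(1-\gamma)$ and $x=(s,a)$. For a function $q$ on $\mathcal S\times\mathcal A$, let

$$V_q(s)=\max_a q(s,a),\qquad (Tq)(x)=r(x)+\gamma\sum_{s'}P(s'\mid x)V_q(s').$$

A stationary policy $\pi$ has value functions $V^\pi,Q^\pi$ and return $\rho(\pi)=\alpha^{\mathsf T}V^\pi$. Stars denote optimal values.

The learner interacts through *episodes*. An episode starts from $\alpha$, follows a policy $\pi$, and is stopped after each transition with probability $1-\gamma$. In its last transition, the pair $x$ is distributed according to the normalized occupancy frequency $d_\pi$, and the next state according to $P(\cdot\mid x)$. If $\pi$ is greedy for a function $g$, telescoping gives

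$$\rho(\pi)=\alpha^{\mathsf T}V_g-H\,\mathbb E_{x\sim d_\pi}\big[g(x)-(Tg)(x)\big]. \tag{2.1}$$

A *dictionary* consists of $N\ge2$ features $\phi_i:\mathcal S\times\mathcal A\to[-\infty,0]$. Feature evaluations and arithmetic operations have unit cost. A *term* is a function $[b+\phi_i]_+$ with *height* $b\in[0,H]$. A function is *$k$-sparse* if it is the pointwise maximum of at most $k$ terms.

The *indicator feature* of a set equals $0$ on the set and $-\infty$ elsewhere, so its terms equal $b$ on the set and $0$ elsewhere. Aggregation is the case of indicator features with disjoint sets.

The *robust return* of the best $k$ features is

$$\rho_k^-=\max\{\alpha^{\mathsf T}V_q:\ q\text{ is $k$-sparse},\ q\le Tq\}. \tag{2.2}$$

Let $\epsilon_k(\pi)$ be the smallest $\epsilon\ge0$ for which some $k$-sparse $h$ satisfies $h\le Q^\pi+\epsilon$ and $V_h\ge V^\pi-\epsilon$. In particular, $\epsilon_k(\pi)\le\|h-Q^\pi\|_\infty$ for every $k$-sparse $h$.

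**Proposition 2.1.**

1. *Partition $\mathcal S$ into at most $k$ sets. Suppose that the dictionary contains the indicator feature of $G\times\{a\}$ for each of these sets $G$ and each action $a$. Then $\rho_k^-$ is at least the robust return of fully robust RAAM on this partition, computed with the exact model.*
2. *For every dictionary and stationary policy $\pi$, we have $\rho_k^-\ge\rho(\pi)-2H\epsilon_k(\pi)$.*

The proof is in Appendix A.1.

Next, consider any terms $f_1,\dots,f_m$ with $m\ge2$, allowing repetitions. For $\delta>0$, the set of states at which the term $f_l$ is *exposed* is

$$E_l=\{s:\ \text{there is an action $a$ with } f_l(s,a)>f_{l'}(s,a)+\delta\text{ for all }l'\ne l\}. \tag{2.3}$$

Let $\mathcal P$ consist of $\alpha$ and all the distributions $P(\cdot\mid x)$, and put $\bar\nu(E)=\max_{\nu\in\mathcal P}\nu(E)$. The *exposure number* is

$$D_\delta=\sup_{m,\,f_1,\dots,f_m}\ \sum_{l=1}^m\bar\nu(E_l).$$

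Two more familiar quantities bound it. The MDP has *concentration coefficient* $C$ if some distribution $\mu$ satisfies $\nu\le C\mu$ for all $\nu\in\mathcal P$ (Munos, 2005). Including $\alpha$ in this condition increases $C$ by at most one. The learner neither knows $\mu$ nor samples from it.

The *tropical rank* $\operatorname{rank}_\delta$ of the dictionary is the largest $m$ for which all the sets (2.3) can be nonempty, or $1$ if there is no such $m\ge2$. This is a version with a margin of the rank of Develin *et al.* (2005).

**Proposition 2.2.** *For every $\delta>0$, we have $D_\delta\le\min\{CA,\ \operatorname{rank}_\delta\}$.*

*Proof.* At a given pair $(s,a)$, at most one term exceeds all the others. Each state therefore lies in at most $A$ of the sets $E_l$, and $\sum_l\bar\nu(E_l)\le C\sum_l\mu(E_l)\le CA$.

For the second bound, delete the terms whose sets $E_l$ are empty. The remaining terms stay exposed, so there are at most $\operatorname{rank}_\delta$ of them. Each contributes at most $1$ to the sum. $\square$

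## 3 RAQL: Reweighted Aggregation Q-Learning

This section describes the algorithm and bounds the resources that it uses. Its inputs are positive integers $k,D,\ell$ and a failure probability $\eta\in(0,1)$. The integer $\ell$ sets the accuracy. The derived parameters are

$$\begin{gathered}
\delta=H/\ell,\qquad m=16k^2D\ell,\qquad \tau=1/(2m),\qquad \beta=1/(k\ell),\qquad R=\lceil6k\ln N\rceil,\\
J=4m\ell^2+1,\qquad \iota=\ln\big(6RJN(\ell+1)/\eta\big),\qquad n=\lceil128\,km^2\ell^2\iota\rceil .
\end{gathered} \tag{3.1}$$

RAQL maintains a distribution $p$ over the features and a height $b_i$ for each feature. With $f_i=[b_i+\phi_i]_+$, its value estimate is the upper $\tau$-quantile

$$g(x)=\max\{y:\ p\{i:f_i(x)\ge y\}\ge\tau\}. \tag{3.2}$$

This definition implies

$$p\{i:f_i(x)>g(x)\}<\tau . \tag{3.3}$$

For fixed $p$, lowering heights can only lower $g$.

An error of $g$ at $x$ is charged to the features in *shares* $\lambda_i(x)\in[0,1]$. If $g(x)=0$, all shares are zero. Otherwise, features above $g(x)$ get share $1$ and features below it get share $0$. Features equal to $g(x)$ get a common share, chosen so that

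$$\sum_ip_i\lambda_i(x)=\tau\quad\text{whenever }g(x)>0. \tag{3.4}$$

Thus $\lambda_i(x)>0$ implies $0<g(x)\le b_i+\phi_i(x)$.

---

**Algorithm 1:** RAQL

**Input:** dictionary, $k,D,\ell,\eta$. **Output:** policy $\hat\pi$.

Set $w_i\leftarrow1$ for all $i$. Perform $R$ *rounds*, each consisting of Steps 1–4.

1. Set $p_i\leftarrow w_i/\sum_jw_j$ and $b_i\leftarrow H$. Discard all stored distributions.
2. Repeat the following *phase*, with $g$ and $\lambda$ defined by the heights at its start.
   - (a) Run $n$ episodes with a policy greedy for $g$. Keep their last transitions $(x_t,r_t,s_t')$, and set $e_t=g(x_t)-r_t-\gamma V_g(s_t')$.
   - (b) If $\frac1n\sum_te_t\le2\delta$, go to Step 3.
   - (c) Compute $Z_j=\frac1n\sum_t\lambda_j(x_t)(e_t-\delta)$ for every $j$.
   - (d) For every $j$ with $Z_j>\tau\delta/2$, *lower* $b_j$ by $\delta$. Store the distribution $\nu_j$ that gives $s_t'$ mass proportional to $\lambda_j(x_t)$, replacing any earlier $\nu_j$.
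3. Store the empirical distribution $\nu_0$ of $n$ fresh initial states. Record $g$ with the *score* $\nu_0^{\mathsf T}V_g$.
4. Let $X_i=\{s:f_i(s,a)>g(s,a)+\delta\text{ for some }a\}$. *Flag* feature $i$ if $\nu_j(X_i)>\beta$ for some stored $\nu_j$, including $\nu_0$. Double $w_i$ for every flagged $i$.

**Return** the greedy policy from the last phase of the round with the highest score.

---

The next example shows why we use a quantile instead of a maximum.

**Example 3.1.** *Let each pair have a level $z\in\{1,\dots,N\}$, and let feature $i$ be the indicator feature of $\{z\ge i\}$. Evidence that the value is low at level $z$ concerns only the features $i\le z$. A learner that uses the maximum of all terms may meet the levels $1,2,3,\dots$ in turn and make $N$ corrections. With (3.2), every overestimate is charged to a $\tau$ fraction of the weight. The price is that some terms remain above $g$. Step 4 increases their weights if the data show that they matter.*

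### 3.1 Computational Complexity

A *threshold dictionary* is given by $K$ scores $z_c:\mathcal S\times\mathcal A\to\{0,\dots,2^B-1\}$. It contains the indicator features of all the sets $\{z_c\ge y\}$ with $0\le y<2^B$, so that $N=K2^B$.

**Theorem 3.2.** *In every MDP, each round has at most $J$ phases, and the heights stay in $\{0,\delta,\dots,H\}$. RAQL uses $O(k^8D^3\ell^7\iota^2)$ episodes. Its expected running time is at most this bound times $O(HAN^2\log N)$. For a threshold dictionary, it can be implemented in expected time polynomial in $K,B,k,D,\ell,H,A$, and $\log(1/\eta)$.*

*Proof.* We always have $|e_t|\le H$. A feature $j$ that is lowered in a phase therefore satisfies

$$\frac1n\sum_t\lambda_j(x_t)>\frac{\tau\delta}{2H}=\frac{\tau}{2\ell}. \tag{3.5}$$

In particular, one of its shares is positive, so $b_j>0$ before it is lowered. This proves the claim about the heights.

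Consider a phase that does not end the round. If $g(x_t)=0$, then $e_t-\delta<0$. Hence (3.4) gives

$$\sum_jp_jZ_j\ \ge\ \frac\tau n\sum_t(e_t-\delta)\ >\ \tau\delta .$$

Since $Z_j\le H$, the lowered features have total $p$-mass greater than $\tau/(2\ell)$. The quantity $\sum_jp_jb_j/\delta$ starts at $\ell$, remains nonnegative, and decreases by this mass. There are thus at most $2\ell^2/\tau=J-1$ such phases.

The number of episodes is at most $R(J+1)n$, which has the stated order. Sorting evaluates $g$ and all shares at a pair in time $O(N\log N)$. Step 4 examines at most $(N+1)nA$ pairs. These facts give the time bound. Threshold dictionaries are treated in Appendix A.3. $\square$

## 4 Performance Loss Bounds

This section proves the guarantee (1.2). We allow the comparison function to violate the constraint in (2.2) slightly on average. Define

$$\operatorname{viol}(q)=\max_{\nu\in\mathcal P}\ \sum_s\nu(s)\max_a\,[q(s,a)-(Tq)(s,a)]_+ .$$

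**Theorem 4.1.** *Run RAQL with the parameters (3.1), and suppose that $D_\delta\le D$. Fix any $k$-sparse function $q$ with $\operatorname{viol}(q)\le\delta/(8m)$. With probability at least $1-\eta$,*

$$\rho(\hat\pi)\ \ge\ \alpha^{\mathsf T}V_q-7H^2/\ell .$$

*In particular, with $\ell=\lceil7H^2/\kappa\rceil$, inequality (1.2) holds with probability at least $1-\eta$.*

We compare this result with the closest earlier ones before turning to its proof.

- Dong *et al.* (2019) obtain loss linear in the horizon from online data, for one given aggregation.
- Xie and Jiang (2021) learn from realizability and bounded concentration. They need data from $\mu$ and compare all pairs of candidate functions, which for $k$-sparse functions means $N^{\Omega(k)}$ comparisons.
- Mhammedi *et al.* (2024) remove the need for such data, using resets to visited states and an optimization oracle.
- Golowich *et al.* (2024) achieve time polynomial in $N$ and sample complexity polynomial in $k$ and $\log N$ without oracles. They require the transition kernel to be linear in $k$ of the features. In Theorem 4.1, the features need only approximate a single value function, in the max-plus sense. Neither result contains the other, but Corollary 5.1 extends their application to decision trees.

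The proof uses three lemmas. Throughout, write

$$q=\max_{i\in I}\,[b_i^\circ+\phi_i]_+,\qquad 1\le|I|\le k,\quad b_i^\circ\in[0,H].$$

Let $\mathcal E$ be the family of all sets (2.3) that arise from $m$ terms with heights in $\{0,\delta,\dots,H\}$. Then $|\mathcal E|\le(N(\ell+1))^m$.

**Lemma 4.2.** *With probability at least $1-\eta$, the following statements hold in all phases and rounds.*

1. $\mathbb E_{d_\pi}[g-Tg]\le\frac1n\sum_te_t+\delta$, *where $\pi$ is the policy of the phase.*
2. $\frac1n\sum_t\lambda_j(x_t)\big(q(x_t)-r_t-\gamma V_q(s'_t)\big)\le\tau\delta/2$ *for every $j\in I$.*
3. $\nu_j(E)\le2\bar\nu(E)+\beta/4$ *for every stored $\nu_j$, including $\nu_0$, and every $E\in\mathcal E$.*
4. *In Step 3,* $\nu_0^{\mathsf T}V_g\le\alpha^{\mathsf T}V_g+\delta$ *and* $\nu_0^{\mathsf T}V_q\ge\alpha^{\mathsf T}V_q-\delta$.

The proof consists of standard concentration bounds and is given in Appendix A.2. From now on, we assume that these statements hold.

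Each feature is tested against as many as $N+1$ stored distributions. The next lemma shows that the flagged weight is nevertheless small.

**Lemma 4.3.** *In every round, the flagged features have total $p$-mass at most $1/(2k)$.*

*Proof.* Fix the outcome of the round, including its final terms $f_i$ and its quantile $g$. For the analysis only, draw $i_1,\dots,i_m$ independently from $p$. Let $E_1,\dots,E_m\in\mathcal E$ be the sets (2.3) for the terms $f_{i_1},\dots,f_{i_m}$. For every draw, $\sum_l\bar\nu(E_l)\le D$.

Condition on $i_l=i$, where $i$ is flagged. Choose a stored distribution $\nu_j$ with $\nu_j(X_i)>\beta$. For each $s\in X_i$, fix an action $a$ with $f_i(s,a)>g(s,a)+\delta$.

By (3.3), the other $m-1$ sampled terms are all at most $g(s,a)$ at this pair with probability at least $1-m\tau=1/2$. In that case, $s\in E_l$. Summing over $s$ gives

$$\mathbb E[\nu_j(E_l)\mid i_l=i]\ge\beta/2.$$

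Lemma 4.2(3) applies to every possible $E_l$, so $\mathbb E[\bar\nu(E_l)\mid i_l=i]\ge\beta/8$. If $u$ denotes the flagged mass, then

$$D\ \ge\ \sum_{l=1}^m\mathbb E\,\bar\nu(E_l)\ \ge\ mu\beta/8\ =\ 2kDu .\qquad\square$$

The estimate $g$ need not be optimistic in any phase, and a feature in $I$ may be lowered below $b_i^\circ$. We next show that any serious mistake of this kind is still visible at the end of the round.

**Lemma 4.4.** *If a round flags no feature in $I$, then its score is at least $\nu_0^{\mathsf T}V_q-2\delta H$.*

*Proof.* Let $b_i$, $f_i$, and $g$ denote the values at the end of the round, and set

$$\Delta=\max_{i\in I}\,[b_i^\circ-b_i]_+ .$$

Then $q\le\Delta+\max_{i\in I}f_i$. Consequently, $V_q-V_g\le\Delta+\delta$ outside $\bigcup_{i\in I}X_i$. Everywhere else, $V_q-V_g\le H$. Because no member of $I$ is flagged, every stored distribution satisfies

$$\nu_j^{\mathsf T}(V_q-V_g)\ \le\ \Delta+\delta+Hk\beta\ =\ \Delta+2\delta . \tag{4.1}$$

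We claim that $\Delta\le2\gamma\delta H$. Suppose that $\Delta>0$, and let $j\in I$ attain the maximum. Then $b_j<H$, so feature $j$ was lowered. Consider the last phase in which this happened, and let $g'$ be the quantile used in that phase. The height of $j$ was $b_j+\delta$, and $g'\ge g$. At every sample with $\lambda_j(x_t)>0$,

$$g'(x_t)\ \le\ b_j+\delta+\phi_j(x_t)\ \le\ q(x_t)-\Delta+\delta .$$

Together with $V_{g'}\ge V_g$, this gives

$$e_t-\delta\ \le\ \big(q(x_t)-r_t-\gamma V_q(s_t')\big)+\big(\gamma(V_q-V_g)(s_t')-\Delta\big).$$

Multiply by $\lambda_j(x_t)/n$ and sum over $t$. The left side becomes $Z_j>\tau\delta/2$. The first part of the right side is at most $\tau\delta/2$ by Lemma 4.2(2). The second part is therefore positive.

The stored distribution $\nu_j$ comes from this phase. Using (4.1), we obtain

$$\Delta\ <\ \gamma\,\nu_j^{\mathsf T}(V_q-V_g)\ \le\ \gamma(\Delta+2\delta),$$

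which proves the claim. Since $\gamma H+1=H$, it follows that $\Delta+2\delta\le2\delta H$. Applying (4.1) to $\nu_0$ completes the proof. $\square$

*Proof of Theorem 4.1.* Suppose that every round flags a member of $I$. Then some member is doubled at least $R/k$ times. By Lemma 4.3, each round multiplies the total weight by at most $1+1/(2k)$. Hence

$$2^{R/k}\le Ne^{R/(2k)},\qquad\text{so}\qquad R\le\frac{k\ln N}{\ln2-1/2}<6k\ln N .$$

This contradicts the choice of $R$, so Lemma 4.4 applies to some round.

By Lemma 4.2(4), the highest score is at least $\alpha^{\mathsf T}V_q-\delta-2\delta H$. The function $g$ with that score then satisfies

$$\alpha^{\mathsf T}V_g\ \ge\ \alpha^{\mathsf T}V_q-2\delta-2\delta H .$$

The stopping rule and Lemma 4.2(1) give $\mathbb E_{d_{\hat\pi}}[g-Tg]\le3\delta$. By (2.1),

$$\rho(\hat\pi)\ \ge\ \alpha^{\mathsf T}V_q-2\delta-5\delta H\ \ge\ \alpha^{\mathsf T}V_q-7H^2/\ell .$$

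For (1.2), let $q$ be a maximizer in (2.2) and use Proposition 2.1(2). $\square$

### 4.1 The Role of the Exposure Number

The exposure number affects the number of episodes, but not the factor that multiplies the approximation error. The following standard example shows that it cannot be removed from the sample bound.

**Example 4.5.** *Consider a deterministic binary tree of depth $d$ with absorbing leaves, and let $\gamma=1-1/(2d)$. One hidden leaf pays $1$ per step, and all other rewards are zero. Use the indicator features of single pairs. Then $Q^\star$ is $(d+2)$-sparse, $\rho^\star=\gamma^dH\ge H/2$, and $k$, $H$, and $\log N$ are all $O(d)$.*

*An episode visits at most one leaf. If the hidden leaf is uniformly random, a policy computed from $M$ episodes reaches it with probability at most $(M+1)/2^d$. Expected loss at most $H/4$ therefore requires $\Omega(2^d)$ episodes.*

Under bounded concentration, a sufficiently small *average* approximation error is also enough.

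**Corollary 4.6.** *Let the MDP have concentration coefficient $C$ for $\mu$, and run RAQL with $D\ge CA$. Suppose that some $k$-sparse $h$ satisfies*

$$\epsilon_1:=\sum_s\mu(s)\max_a|h(s,a)-Q^\star(s,a)|\ \le\ \frac{\delta}{16mC}.$$

*Then $\rho^\star-\rho(\hat\pi)\le8H^2/\ell$ with probability at least $1-\eta$.*

*Proof.* We have $h-Th=(h-Q^\star)+\gamma P(V^\star-V_h)$, and the last term is at most $C\epsilon_1$ everywhere. Thus $\operatorname{viol}(h)\le2C\epsilon_1\le\delta/(8m)$. Also, $\alpha^{\mathsf T}V_h\ge\rho^\star-C\epsilon_1\ge\rho^\star-\delta$. Apply Theorem 4.1 with $q=h$. $\square$

## 5 Applications

We now specialize the result to three dictionaries. Each guarantee holds with probability at least $1-\eta$. The structural parameters, including a bound on $C$ where it appears, are known to the learner. The approximation error $\epsilon$ need not be known. Every polynomial below also depends on $A$, $H$, $1/\kappa$, and $\log(1/\eta)$, and running times are in expectation.

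**Corollary 5.1 (Decision trees).** *Let $\mathcal S\subseteq\{0,1\}^B$, and let the MDP have concentration coefficient $C$. Consider decision trees with depth at most $d$ and at most $L$ leaves. With $\operatorname{poly}(C,L,d,\log B)$ episodes and time $(2B+1)^{2d}\operatorname{poly}(C,L,d,\log B)$, RAQL achieves both of the following.*

1. *Its return is at least the robust return of fully robust RAAM on the leaves of any such tree, minus $\kappa$.*
2. *If each $Q^\star(\cdot,a)$ is uniformly within $\epsilon$ of such a tree, then $\rho^\star-\rho(\hat\pi)\le2H\epsilon+\kappa$.*

*Proof.* Use the indicator features of $G\times\{a\}$, where $G$ is a conjunction of at most $d$ literals. There are at most $A(2B+1)^d$ of them. Take $k=AL$ and $D=\lceil CA\rceil$. Leaf values can be clipped to $[0,H]$ without increasing the error. Apply Propositions 2.1 and 2.2 and Theorems 3.2 and 4.1. $\square$

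A block MDP decoded by such a tree is a special case with $\epsilon=0$. Its initial and transition distributions are mixtures of at most $L$ emission distributions, so $C\le L$, with $\mu$ their average. In Corollary 5.1, the rewards and transitions may instead depend on every bit of the state.

**Corollary 5.2 (Finite classes).** *Let the MDP have concentration coefficient $C$, and let $\mathcal F$ be a finite class of functions from $\mathcal S\times\mathcal A$ to $[0,H]$. With $\operatorname{poly}(C,\log|\mathcal F|)$ episodes and time $\operatorname{poly}(C,|\mathcal F|)$, RAQL achieves*

$$\rho^\star-\rho(\hat\pi)\ \le\ 2H\min_{f\in\mathcal F}\|f-Q^\star\|_\infty+\kappa .$$

*Proof.* Use the features $f-H$ for $f\in\mathcal F$, with $k=1$ and $D=\lceil CA\rceil$. $\square$

The last application places no condition on the dynamics.

**Corollary 5.3 (Monotone values).** *Let $z_1,\dots,z_K$ be known $B$-bit scores. Suppose that $Q^\star$ is uniformly within $\epsilon$ of $\max_c\psi_c(z_c(\cdot))$, where the functions $\psi_c$ are unknown, nondecreasing, and take values in $[0,H]$. Then RAQL achieves $\rho^\star-\rho(\hat\pi)\le2H\epsilon+\kappa$ with $\operatorname{poly}(K,B)$ episodes and time.*

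*Proof.* Use the threshold dictionary with $\ell=\lceil9H^2/\kappa\rceil$. Rounding $\psi_c$ down to multiples of $\delta$ expresses it as a maximum of at most $\ell$ threshold terms. With $k=K\ell$, we therefore have $\epsilon_k(\pi^\star)\le\epsilon+\delta$.

Now consider a family in which every term is exposed. Take two of its terms that use the same score, with thresholds $y\le y'$ and heights $b,b'$. Wherever the second term is positive, the first equals $b$. Exposure of the second term thus implies $b'>b+\delta$.

The heights on one score consequently differ pairwise by more than $\delta$, so there are at most $\ell$ of them. Hence $\operatorname{rank}_\delta\le K\ell$. Theorem 4.1 with $D=K\ell$ gives loss at most $2H\epsilon+9H^2/\ell$. Theorem 3.2 gives the resource bounds. $\square$

For example, suppose that the pairs fall into $K$ known classes, and that within each class $Q^\star$ is nondecreasing in a resource level. Let $z_c$ be one plus the level on class $c$, and zero elsewhere. Corollary 5.3 then applies, even if there are exponentially many levels and $Q^\star$ jumps at unknown ones.

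## 6 Conclusion

The loss bound of robust aggregation can be attained without knowing the aggregation or the model. When the exposure number is polynomially bounded, trajectories suffice to match the best $k$ features in a dictionary. The time is polynomial in the size of the dictionary, and the number of episodes depends on that size only polylogarithmically.

The result is theoretical. The exponents in Theorem 3.2 are large and have not been optimized, and we report no experiments. The returned policy uses the whole weighted dictionary, so RAQL does not identify the best $k$ features themselves. It would be useful to find a sparse output, sharper rates, and further dictionaries that can be handled without enumeration.

## A Technical Proofs

### A.1 Proof of Proposition 2.1

For the first part, let $G(s)$ be the set that contains $s$. The value function of fully robust RAAM is the solution, with values in $[0,H]$, of

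$$v^-(G)=\max_a\min_{s\in G}\Big(r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,v^-(G(s'))\Big).$$

Choose a maximizing action $a_G$ for each $G$. Let $q$ equal $v^-(G)$ on $G\times\{a_G\}$ and zero on all remaining pairs. Then $q$ is $k$-sparse, $V_q(s)=v^-(G(s))$, and $q\le Tq$. Hence $\rho_k^-\ge\sum_s\alpha(s)v^-(G(s))$, which is the robust return of RAAM.

The second part uses the shifting argument of Petrik and Subramanian (2014). Let $h$ attain $\epsilon=\epsilon_k(\pi)$. Set $c=(1+\gamma)H\epsilon$ and $q=[h-c]_+$. The function $q$ is $k$-sparse, since each height $b$ can be replaced by $[b-c]_+$. We have $V^\pi\le V_q+c+\epsilon$, and so

$$h-c\ \le\ r+\gamma PV^\pi+\epsilon-c\ \le\ Tq+(1+\gamma)\epsilon-(1-\gamma)c\ =\ Tq .$$

Since $Tq\ge0$, it follows that $q\le Tq$. Finally, $\alpha^{\mathsf T}V_q\ge\rho(\pi)-c-\epsilon=\rho(\pi)-2H\epsilon$. $\square$

### A.2 Proof of Lemma 4.2

Condition on the history before a phase. Then $g$, $\lambda$, and $\pi$ are fixed, and the $n$ transitions are independent and identically distributed.

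*Statement 1.* The variables $e_t$ lie in $[-H,H]$ and have mean $\mathbb E_{d_\pi}[g-Tg]$. By Hoeffding's inequality, the statement fails with probability at most $\exp(-n/(2\ell^2))\le e^{-\iota}$.

*Statement 2.* The state marginal of $d_\pi$ is $(1-\gamma)\alpha+\gamma\sum_xd_\pi(x)P(\cdot\mid x)$, which is a mixture of members of $\mathcal P$. Each summand therefore has mean at most $\operatorname{viol}(q)\le\tau\delta/4$. It also lies in $[-H,H]$. For each $j\in I$, Hoeffding's inequality bounds the failure probability by

$$\exp\big(-n\tau^2/(32\ell^2)\big)=\exp\big(-n/(128m^2\ell^2)\big)\le e^{-\iota}.$$

*Statement 3.* Fix $j\ge1$ and $E\in\mathcal E$, and condition also on $x_1,\dots,x_n$. Write

$$W=\sum_t\lambda_j(x_t),\qquad Y=\sum_t\lambda_j(x_t)\mathbf 1_{s'_t\in E}.$$

The next states are independent, and each lies in $E$ with probability at most $\bar\nu(E)$. Because $e^\lambda-1\le2\lambda$ on $[0,1]$, we have $\mathbb E\,e^Y\le\exp(2\bar\nu(E)W)$. Markov's inequality gives

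$$Y\ \le\ 2\bar\nu(E)W+\frac{n\tau\beta}{8\ell} \tag{A.1}$$

except with probability $\exp(-n/(16mk\ell^2))\le e^{-8m\iota}$.

There are at most $N|\mathcal E|\le e^{(m+1)\iota}$ pairs $(j,E)$. Thus (A.1) holds for all of them except with probability $e^{-\iota}$. If $j$ is lowered, then $W>n\tau/(2\ell)$ by (3.5), and dividing (A.1) by $W$ proves the statement.

For $\nu_0$, the same argument applies to the fresh initial states, with all shares equal to $1$ and $W=n$.

*Statement 4.* The function $g$ is fixed before the initial states are drawn. Each of the two inequalities fails with probability at most $\exp(-2n/\ell^2)\le e^{-\iota}$.

There are at most $RJ$ phases and $R$ rounds, and $|I|\le N$. The total failure probability is at most $RJ(N+5)e^{-\iota}\le\eta$. $\square$

### A.3 Threshold Dictionaries

For each score, divide the thresholds into intervals, so that two thresholds in the same interval agree on every pair evaluated so far. The algorithm treats such features symmetrically, including when it assigns shares to ties. By induction, they have the same weight, height, stored distribution, and flags. One record and a multiplicity therefore suffice for each interval.

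Before a new pair is processed, split at most one interval per score, and let both parts inherit its record. After $M$ pairs have been evaluated, there are at most $K(M+1)$ records. All quantiles, sums, and flags can be computed from these records with their multiplicities.

The number $M$ is at most $A$ times the number of observed states. Episode lengths are geometric with mean $H$, so every fixed moment of $M$ is polynomial in $A$, $H$, and the bound on the number of episodes. Since $\log N=O(B+\log K)$, this proves the last claim of Theorem 3.2. $\square$

## B Related Work

Several components of RAQL come from earlier work. Lowering initially optimistic values after a batch of samples follows delayed Q-learning (Strehl *et al.*, 2006). Doubling a light set that contains a relevant element is the mechanism of Winnow (Littlestone, 1988) and of Clarkson's (1995) algorithm. The symmetric sampling argument in Lemma 4.3 is in the spirit of Clarkson's analysis. Our contribution is the construction of such a light set from trajectories, through the quantile (3.2) and Lemmas 4.3 and 4.4.

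Max-plus expansions are an established tool in deterministic control (Akian *et al.*, 2008), and Bach (2019) selects their features greedily for deterministic MDPs. Jiang and Powell (2015) exploit monotonicity in approximate dynamic programming and prove asymptotic convergence.

Adaptive aggregation has been studied by Bertsekas and Castañón (1989), Bernstein and Shimkin (2008), and Guan *et al.* (2026). Maillard *et al.* (2011) select from an explicit list of representations, one of which is Markov. For a fixed aggregation, Russo (2020) and Dong *et al.* (2021) give further methods whose loss per period is proportional to an aggregation error.

General linear architectures are harder. The robust formulation of Petrik (2012) is NP-hard, and linear realizability of $Q^\star$ alone admits both statistical and computational lower bounds (Weisz *et al.*, 2021; Kane *et al.*, 2022). Aggregation is a special case of both linear and max-plus approximation. Our proof uses the max-plus structure in Lemma 4.4, where each term is a lower bound on $q$ and can therefore be tested separately.
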